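# Universality of Heat Exchanger Networks with Fixed Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how general the minimum area problem is for heat exchanger networks of given topology. It is shown that the minimization of any polynomial over any nonempty polytope, both with rational data, is exactly a problem of this kind. The minimum area, as a function of selected heat loads, equals the polynomial plus a constant. The stationary points, local minima and global minima of the two problems correspond one to one. Three stages suffice, with no splits, no utilities, and all flowrates and coefficients equal to one. Some exchangers are held by the constraints at both the minimum load and the minimum approach. The result holds for arithmetic and logarithmic mean driving forces, and the construction takes polynomial time for fixed degree.

As a consequence, finding even a local minimum of a fixed network is NP-hard. It is also shown that, for linear costs and arithmetic means, if each driving force varies by a factor of at most κ, then the first node of the Quesada–Grossmann algorithm is within a factor κ of the optimum, and every smaller constant factor is NP-hard to guarantee.

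## Introduction

Quesada and Grossmann (1992) studied networks whose topology has already been chosen. With linear area costs, arithmetic mean driving forces and isothermal mixing, their model is a sum of linear ratios over a polytope. They solved it by spatial branch and bound, and their examples needed very few nodes. Later work sharpened the estimators (Zamora and Grossmann, 1998; Tawarmalani and Sahinidis, 2001; He, Liu and Tawarmalani, 2023) and treated the logarithmic mean (Mistry and Misener, 2016). The question behind this work is whether a fixed network has a structure that makes global optimization tractable.

The known hardness results do not answer it. Those of Furman and Sahinidis (2001) and Letsios, Kouyialis and Misener (2018) rest on the discrete choice of matches; see also the survey of Letsios et al. (2020). Those of Matsui (1996) and Freund and Jarre (2001) for sums of ratios allow arbitrary constraints and ratios. In a network neither can be chosen freely. The equations are heat balances, and any exchanger that is added to impose a constraint also adds its area to the objective.

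We show that networks nevertheless contain all of linearly constrained polynomial optimization. Property 4 realizes every sum of linear ratios over a polytope as the total area of a network. Property 6, the main theorem, does the same for polynomials without creating or losing any stationary point. Properties 7 and 8 give the best guarantee attainable in polynomial time in terms of the range of the driving forces. We are not aware of an earlier proof even of NP-hardness for the fixed topology problem.

The closest results in spirit are the universality theorems of Itai (1978) and De Loera and Onn (2006), which express linear programs as flow and transportation problems. We use their device of reducing linear constraints to repeated additions. Other borrowed ideas are credited where they occur.

## Mathematical model

We use the stagewise representation of Yee and Grossmann (1990). A network is called *plain* if:

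- it has three stages and no utilities;
- each stream has at most one exchanger in each stage, so that there are no splits;
- all heat capacity flowrates, heat transfer coefficients and cost coefficients equal one.

Stream $s$ has temperatures $T_{s,0},\dots,T_{s,3}$ at the stage boundaries, numbered from the hot end. Its inlet and outlet temperatures, that is $T_{s,0}$ and $T_{s,3}$ in the appropriate order, are given rational numbers. If $s$ has no exchanger in stage $k$, then $T_{s,k-1}=T_{s,k}$. An exchanger $i$ between hot stream $h$ and cold stream $c$ in stage $k$ satisfies

$$Q_i=T_{h,k-1}-T_{h,k}=T_{c,k-1}-T_{c,k},\qquad \Delta T_i=T_{h,k}-T_{c,k}. \tag{1}$$

For a network with $n$ exchangers the problem is

$$\min\ C=\sum_{i=1}^n\frac{Q_i}{\Delta T_i}\qquad\text{s.t. the above balances},\quad Q_i\ge Q^L,\quad \Delta T_i\ge E. \tag{P}$$

The minimum approach $E>0$ and the minimum load $Q^L\ge0$ are arbitrary fixed rational numbers. The usual model has $Q^L=0$. With $Q^L>0$ every exchanger must transfer heat.

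By (1), the temperature differences at the two ends of an exchanger are equal, and hence so are their arithmetic and logarithmic means. Problem (P) is therefore a special case both of the model of Quesada and Grossmann and of the logarithmic mean model.

With only two stages, each exchanger would have an end at which both temperatures are data, and (P) would be a linear program. Three is thus the least number of stages for which our results can hold under the other restrictions above.

All polytopes below are nonempty, bounded and given by rational inequalities. A *sum of ratios* is a finite sum of quotients of affine functions with rational coefficients, whose denominators are positive on the polytope.

## Motivating Example

Take hot streams H1 (500 to 400 K) and H2 (510 to 410 K), and cold streams C1 (310 to 410 K) and C2 (300 to 400 K). Match H2–C1 in stage 1, H1–C1 and H2–C2 in stage 2, and H1–C2 in stage 3. Let $Q^L=0$ and $E=5$. The two exchangers of stage 2 have the same load $x\in[0,100]$, and

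$$C=2\,\frac{100-x}{100}+\frac{x}{190-x}+\frac{x}{10+x}=2+\frac{x\,(90-x)^2}{50\,(190-x)(10+x)}.$$

There are two isolated global minima, at $x=0$ and $x=90$.

Note also that $\sum_i Q_i\Delta T_i=20{,}000$ for every $x$. This sum is constant in any plain network, because

$$Q_i\Delta T_i=\tfrac12\,(T_{h,k-1}^2-T_{h,k}^2)-\tfrac12\,(T_{c,k-1}^2-T_{c,k}^2),$$

and the right side telescopes along each stream. This is the entransy balance of Guo, Zhu and Liang (2007).

One therefore cannot simply assign an exchanger to each ratio of a given objective. If the load and driving force of one exchanger vary independently, other exchangers must compensate. The next three sections arrange for the areas of all compensating exchangers to add up to a constant.

## Cells and wires

A *cell* with parameters $(L,D)$ consists of a new hot stream and a new cold stream matched in stage 2. Its four *ports* are the inlets and outlets of that exchanger. Write their temperatures as

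$$T_{h,1}=L+D+h_{in},\quad T_{h,2}=D+h_{out},\quad T_{c,1}=L+c_{out},\quad T_{c,2}=c_{in}.$$

The constant parts are *reference temperatures*, and the deviations from them are *signals*. The cell has load $L+q$ and driving force $D+d$, where

$$q=h_{in}-h_{out}=c_{out}-c_{in},\qquad d=h_{out}-c_{in}. \tag{2}$$

In particular, the inlet signals and the outlet signals have the same sum.

Each port is adjacent to stage 1 or stage 3. A port is *fixed* by leaving that stage empty on its stream and giving that end of the stream the reference temperature. Its signal is then zero. All other ports will be connected in pairs by *wires*.

**Property 1.** *Let an outlet port, an inlet port and rational limits $u^L\le u^U$ be given. With at most nine added exchangers one can impose exactly the condition that the two ports have the same signal $u\in[u^L,u^U]$. The added exchangers have constant driving forces and areas at most 1, and their total area does not depend on $u$.*

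*Proof.* Take a chain of streams $s_0,\dots,s_N$, alternately hot and cold. The outlet port lies on $s_0$ and the inlet port on $s_N$. The other streams are new and have no exchanger in stage 2. Match $s_{j-1}$ with $s_j$ in stage 3 if $s_{j-1}$ is hot, and in stage 1 if it is cold. The first and last matches are then adjacent to the given ports.

Let $\theta_0$ and $\theta_N$ be the reference temperatures of these ports. Let $\theta_j$, chosen below, be a reference value for the stage 2 temperature of the new stream $s_j$. Whenever $s_j$ has a match of this chain in stage 1 or in stage 3, set, respectively,

$$T_{s_j,0}=\theta_j+Q^L+u^U,\qquad T_{s_j,3}=\theta_j-Q^L+u^L .$$

The balances (1) now state that the deviation from $\theta_j$ has the same value $u$ for all $j$. The loads are $Q^L+u^U-u$ in stage 1 and $Q^L+u-u^L$ in stage 3. Hence the load bounds are equivalent to $u^L\le u\le u^U$. Each driving force is the difference of two reference temperatures.

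Group the matches in blocks of three, with driving forces $2t,t,2t$. The coefficient of $u$ in the area of a block is

$$\pm\left(\frac1{2t}-\frac1t+\frac1{2t}\right)=0.$$

A block that starts on a hot stream ends on a cold stream and lowers the reference temperature by $3t$. A block that starts on a cold stream raises it by $3t$.

Use two blocks if $s_0$ and $s_N$ are of the same type, and three otherwise. Both kinds of block then occur. Any value of $\theta_N-\theta_0$ can therefore be met with every $t\ge\max(E,\,Q^L+u^U-u^L)$. ∎

When a network is complete, a common constant may be added to all temperatures to make them positive.

## Linear constraints

**Modules.** A *pair* consists of two cells with parameters $(L_1,D_1)$ and $(L_2,D_2)$. The cold inlet of cell 1 and the cold outlet of cell 2 are fixed. A return wire joins the hot outlet of cell 2 to the hot inlet of cell 1. Two further wires join the outlets of cell 1 to the inlets of cell 2. They run hot to hot and cold to cold in a *straight* pair, and hot to cold and cold to hot in a *crossed* pair.

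Let $q,d$ refer to cell 1. By (2), its cold outlet, hot outlet and hot inlet carry the signals $q$, $d$ and $q+d$. The balance of cell 2 then holds identically, and the area of the pair is

$$\frac{L_1+q}{D_1+d}+\frac{L_2-q}{D_2+d}\qquad\text{(straight)}, \tag{3}$$

$$\frac{L_1+q}{D_1+d}+\frac{L_2-d}{D_2+q}\qquad\text{(crossed)}. \tag{4}$$

In each fraction the numerator is the load of the cell and the denominator is its driving force.

A *register* is a straight pair whose return wire is omitted, its two ports being fixed instead. Its *positive* wire carries $y=d$, and its *negative* wire carries $q=-y$. Pairs and registers are called *modules*.

**Probes.** A *probe* is a cell with parameters $(Q^L,E)$, so that its constraints are $q\ge0$ and $d\ge0$. To place a probe *from* a wire $w$ *to* a wire $w'$, cut both wires, lead $w$ through the hot side of the probe, and lead $w'$ through its cold side. Each piece is built by Property 1 with the limits of the original wire.

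**Addition systems.** Let $X\subset\mathbb R^m$ be a polytope. An *addition system* is a list of variables $y_v$, each associated with a linear form $y_v(x)$, together with equations of the form $y_i+y_j=y_l$. Its solutions must be exactly the vectors $(y_v(x))_v$ with $x\in\mathbb R^m$. We require the forms to include the coordinates of $x$ and the left sides of the inequalities $a\cdot x\le b$ that define $X$.

A system that also contains any given list of rational linear forms can be built in polynomial time. Start with the free variables $x_i/N$, where $N$ is a common denominator. Obtain integer multiples by doubling and adding, and negatives from $y'+2y=y$. Then add up the terms of each form. A zero form is given a new variable with $y+y=y$.

The network of an addition system is built in four steps.

*Step 1.* Give each variable an *upper* and a *lower* register. Place a probe from the upper positive wire to the lower positive wire, and another from the upper negative wire to the lower negative wire.

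To *tie* a wire $w$ to a variable means to place a probe from the upper positive wire of that variable to $w$, and another from $w$ to its lower positive wire.

*Step 2.* For each equation $y_i+y_j=y_l$ add a straight pair, called an *adder*. Tie its wires $q$, $d$ and $q+d$ to $y_i$, $y_j$ and $y_l$.

*Step 3.* Add any further pairs that are wanted, and tie the wires $q$ and $d$ of each to chosen variables.

*Step 4.* For each inequality $a\cdot x\le b$, impose the upper limit $b$ on the upper positive wire of the variable $a\cdot x$. Choose all other wire limits so that they are inactive for $x\in X$.

In this way $q$ and $d$ become specified linear forms in $x$ for every module. The parameters of a module are *admissible* if both of its cells satisfy the load and approach bounds for all $x\in X$.

**Property 2.** *If all parameters are admissible, the feasible region of this network is in affine bijection with $X$. Each $x_i$ is a heat load minus a constant. The total area is a constant plus the sum of the areas (3) and (4) of the modules.*

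*Proof.* Consider a feasible point. In any module, add up over its wires the signal at the start minus the signal at the end. The result is the sum of the outlet signals of the two cells minus the sum of their inlet signals, which is zero by (2).

Along a wire, the signal drops by $q$ at the hot side of a probe and rises by $q$ at the cold side. An upper register meets only hot sides, and a lower register meets only cold sides. So the values $q$ of the probes that meet a given register have sum zero. They are nonnegative, and therefore all vanish. Every probe meets a register, so every probe has $q=0$.

Each wire thus has one signal along its whole length. For a probe from $w$ to $w'$, the condition $d\ge0$ states that the signal on $w$ is at least the signal on $w'$.

If the upper and lower registers of a variable carry $y$ and $y'$, Step 1 gives $y\ge y'$ and $-y\ge-y'$. Hence $y=y'$, and every wire tied to this variable carries the same value. By Step 2 these values solve the addition system, so they come from a unique $x$. By Step 4, $x\in X$. All temperatures are affine functions of $x$.

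Conversely, for $x\in X$ these signals satisfy all the balances and wire limits. The probes have $q=d=0$, and the other cells are feasible by admissibility.

Each probe has the constant area $Q^L/E$, and each piece of wire has constant area. Finally, a stage 3 exchanger on a positive wire of $x_i$ has load $x_i$ plus a constant. ∎

## Sums of ratios

For a register or an adder, let $|q|\le H$ and $D+d\ge E$ on $X$. The *standard* parameters $L_1=L_2=Q^L+H$ and $D_1=D_2=D$ are admissible, and they give the area

$$\frac{2\,(Q^L+H)}{D+d}. \tag{5}$$

Call $K/(D+y)$ a *residual term* if $K,D$ are rational, $y$ is a variable of the addition system, and $D+y\ge E$ on $X$. Any module added to remove such a term needs registers and adders, which produce residual terms of their own. The next property shows that these can be removed at the same time.

**Property 3.** *For any residual term $K/(D+y)$, the construction can be extended in polynomial time, with admissible parameters, so that the total area changes by a constant minus $K/(D+y)$.*

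*Proof.* Let $|y|\le H$ on $X$, and let $\mu=2^j$. Add the variables $2y,4y,\dots,\mu y$ by repeated doubling. For a new register or adder with $d=2^iy$, use standard parameters with $2^iH$ and $2^iD$ in place of $H$ and $D$. By (5), these $3j$ modules have total area $K_j/(D+y)$, where

$$0\le K_j\le 6j\,(Q^L+H).$$

Add one crossed pair with $q=\mu y$, $d=y$, $D_1=D$, $D_2=\mu D$ and $L_2=Q^L+H$. By (4) its area is

$$\frac{L_1+\mu y}{D+y}+\frac{L_2-y}{\mu(D+y)}=\mu-\frac1\mu+\frac{L_1-\mu D+(L_2+D)/\mu}{D+y}.$$

Choose $L_1=\mu D-(L_2+D)/\mu-K-K_j$. The new modules then have total area $\mu-1/\mu-K/(D+y)$.

The only bound left to check is the one on the first load of the crossed pair. On $X$,

$$L_1+\mu y\ \ge\ 2^jE-|L_2+D|-|K|-6j\,(Q^L+H).$$

This is at least $Q^L$ for some $j$ bounded by a polynomial in the bit length of the data. ∎

**Property 4 (universality for sums of ratios).** *Let $f$ be a sum of ratios on a polytope $X$. One can construct in polynomial time a plain network and a rational number $C_0$ such that the feasible region of (P) is in affine bijection with $X$, each $x_i$ is a heat load minus a constant, and*

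$$C=C_0+f(x)\qquad\text{for all }x\in X.$$

*Proof.* Scale the numerator and denominator of each term so that the denominator is at least $E$ on $X$. Write the term as $(a_0+3u)/(D+v)$, where $u$ and $v$ are linear forms. Choose $D^*$ with $D^*+u\ge E$ on $X$. All the bounds that are needed can be found by linear programming.

Build an addition system that contains $u$, $2u$ and $v$ for every term, and give its registers and adders standard parameters. For each term add three crossed pairs:

- two with $(q,d)=(2u,v)$ and $(D_1,D_2)=(D,2D^*)$;
- one with $(q,d)=(v,u)$ and $(D_1,D_2)=(D^*,D)$.

Give all six cells the same load parameter $L$, large enough to be admissible. Their total area is

$$2\left[\frac{L+2u}{D+v}+\frac{L-v}{2D^*+2u}\right]+\frac{L+v}{D^*+u}+\frac{L-u}{D+v}
=\frac{a_0+3u}{D+v}+\frac{3L-a_0}{D+v}+\frac{2L}{D^*+u}.$$

By Property 2 and (5), the area of the network is $f$ plus a constant plus polynomially many residual terms. Apply Property 3 once to each of these terms. ∎

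## Polynomials

We now express a power $\pm t^k$ as the minimum of a sum of ratios over auxiliary variables. Obtaining products from reciprocals is the idea of Hua's identity, also used by Abrahamsen, Adamaszek and Miltzow (2022). A smooth penalty alone would give the power only approximately. To obtain it exactly we add a multiplier term, in the manner of Fletcher (1970), and arrange for the multipliers to be linear in the auxiliary variables.

Let $J=[2,2+\eta]$, where the rational constant $\eta>0$ is chosen below. For $k\ge2$ put $z_0=1$ and

$$Z_k=\{(z_1,\dots,z_{2k}):\ 2z_j\le z_{j+1}\le(2+\eta)z_j,\ \ j=0,\dots,2k-1\}.$$

The quotients $\rho_j=z_{j+1}/z_j$ are smooth coordinates that map this polytope onto the box $J^{2k}$. Write $t=\rho_0=z_1$ and, for $j\ge1$,

$$r_j=\rho_j-t,\qquad \delta_j=\rho_j-\rho_{j-1}.$$

Thus $r=0$ means that $z_j=t^j$ for all $j$.

**Property 5.** *For each $k\ge2$ and each sign there is a sum of ratios on $Z_k$ of the form*

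$$S_k^\pm=\pm t^k+W(t,r),$$

*where $W$ and its gradient vanish at $r=0$, and $r\cdot\nabla_rW>0$ when $r\ne0$. In particular, $W>0$ when $r\neq0$.*

*Proof.* For $0<a<b<c$ define the sum of five ratios

$$\Phi(a,b,c)=\frac{c-a}{2}\left[\frac1{b-a}+\frac1{b+a}+\frac1{c-b}-\frac1{c+b}\right]-\frac{a+c}{b}. \tag{6}$$

By Appendix A,

$$\Psi:=\sum_{j=1}^{2k-1}\Phi(z_{j-1},z_j,z_{j+1})=\sum_{j=1}^{2k-1}\delta_j^2\,w(\rho_{j-1},\rho_j),\qquad w(s,u)=\frac{1+su}{s(s^2-1)(u^2-1)}. \tag{7}$$

Since $2w(2,2)=5/9$, we can fix $\eta$ so that $2w-\eta(|w_s|+|w_u|)\ge1/4$ on $J^2$. We have $|r_j|\le\eta$ and $r_j=\delta_1+\dots+\delta_j$. Differentiating (7) along $r$ therefore gives

$$r\cdot\nabla_r\Psi\ \ge\ \frac14\sum_j\delta_j^2\ \ge\ \frac{|r|^2}{16k^2}. \tag{8}$$

For $1\le j\le k-1$ put

$$G_j=\frac1{z_j}-\frac1{z_{j-1}+z_j}-\frac1{z_j+z_{j+1}},\qquad \Lambda_j=z_{k+j-1}+2z_{k+j}+z_{k+j+1}.$$

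The product $\Lambda_jG_j$ is a sum of three ratios. By Appendix A,

$$G_j=\frac{\delta_j}{z_j(1+\rho_{j-1})(1+\rho_j)}=\frac{\delta_j}{t^j(1+t)^2}+O(|r|^2). \tag{9}$$

Also $\Lambda_j=t^{k+j-1}(1+t)^2+O(|r|)$, so that $\Lambda_jG_j=t^{k-1}\delta_j+O(|r|^2)$. On the other hand,

$$z_k=\rho_0\cdots\rho_{k-1}=t^k+t^{k-1}\sum_{j=1}^{k-1}(k-j)\,\delta_j+O(|r|^2).$$

It follows that

$$z_k-\sum_{j=1}^{k-1}(k-j)\Lambda_jG_j=t^k+V(t,r),$$

where $V$ is smooth and vanishes together with its gradient at $r=0$. The box is compact and convex, so $|r\cdot\nabla_rV|\le K|r|^2$ for a constant $K$ that depends only on $k$.

Take an integer $M>16k^2K$ and set $S_k^\pm=\pm(t^k+V)+M\Psi$. By (7) and (8), $W=\pm V+M\Psi$ has the required derivatives. Its positivity follows by integration along the segment from $0$ to $r$. ∎

A feasible point is *stationary* if no feasible direction has a negative directional derivative. For linear constraints these are the Karush–Kuhn–Tucker points.

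**Property 6 (universality theorem).** *Let $p$ be a polynomial with rational coefficients and let $X$ be a polytope. There exist a plain network with feasible region $F$, a rational number $C_0$, an affine map $\pi:F\to X$ whose components are heat loads minus constants, and a polynomial map $\sigma:X\to F$ with $\pi(\sigma(x))=x$, such that:*

*(a) For every $x\in X$,*

$$\min\{C(T):\ T\in F,\ \pi(T)=x\}=C_0+p(x),$$

*and $\sigma(x)$ is the only minimizer.*

*(b) The map $\sigma$ takes the stationary points, local minima and global minima of $p$ on $X$ bijectively onto those of problem (P).*

*For each fixed degree the construction takes polynomial time.*

*Proof.* Apply to each monomial the polarization identity

$$x_{i_1}\cdots x_{i_j}=\frac1{2^jj!}\sum_{\varepsilon\in\{\pm1\}^j}\varepsilon_1\cdots\varepsilon_j\,(\varepsilon_1x_{i_1}+\dots+\varepsilon_jx_{i_j})^j .$$

Since $X$ is bounded, each linear form on the right can be written as $a+b\,t(x)$, with $t$ affine and $t(X)\subset J$. Expanding the powers gives

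$$p(x)=\ell(x)+\sum_\nu\gamma_\nu\,t_\nu(x)^{k_\nu},$$

where $\ell$ and the $t_\nu$ are affine, $t_\nu(X)\subset J$ and $k_\nu\ge2$. For fixed degree this expression has polynomial size.

Let $Y$ be the polytope of points $(x,(z^\nu)_\nu)$ with $x\in X$, $z^\nu\in Z_{k_\nu}$ and $z^\nu_1=t_\nu(x)$. On $Y$ consider the sum of ratios

$$f=\ell(x)+\sum_\nu|\gamma_\nu|\,S_{k_\nu}^{\pm}(z^\nu)=p(x)+\sum_\nu|\gamma_\nu|\,W_\nu, \tag{10}$$

where each sign is that of $\gamma_\nu\neq0$. Apply Property 4 to $f$ and $Y$, and identify $F$ with $Y$. Let $\pi$ be the projection on $x$, and let $\sigma(x)$ be the point with $z_j^\nu=t_\nu(x)^j$. Part (a) follows from (10) and Property 5. So does the statement on global minima.

In the coordinates $x$ and $\rho_j^\nu$, $j\ge1$, the set $Y$ is the product of $X$ and a box. This smooth change of coordinates preserves tangent cones, and hence stationarity. If some $r^\nu\ne0$, then moving along $-r^\nu$ with $x$ fixed is feasible and has a negative derivative. Such a point is neither stationary nor a local minimum.

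At $\sigma(x)$ the gradients of all the $W_\nu$ vanish. By the product structure, $\sigma(x)$ is stationary exactly when $x$ is stationary for $p$.

If $x$ is a local minimum of $p$, then $\sigma(x)$ is a local minimum of $f$, because $f\ge p\circ\pi$ with equality at $\sigma(x)$. The converse holds because $\sigma$ is continuous and $f\circ\sigma=p$. ∎

**Corollary 1.** *For plain networks:*

*(a) Unless P = NP, no polynomial time algorithm finds a vector of heat loads within Euclidean distance 1 of the loads of some local minimum.*

*(b) Finding a stationary point is hard for the class CLS = PPAD ∩ PLS.*

*(c) Deciding whether the minimum area is at most a given rational number is complete for the existential theory of the reals, ∃ℝ.*

*Proof.* Ahmadi and Zhang (2022, Theorem 2.6) prove that a polynomial time algorithm for finding a point within distance 1 of a local minimum of a quadratic function on a polytope would imply P = NP. Fearnley et al. (2024) prove that finding a Karush–Kuhn–Tucker point of a quadratic function on the unit box is CLS-complete. Both results transfer by Property 6(b), since $\pi$ only selects and shifts heat loads.

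For (c), Abrahamsen, Adamaszek and Miltzow (2022) prove that it is ∃ℝ-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^m$. Let $p$ be the sum of their squared residuals, which has degree at most four. A solution exists exactly when the minimum area is at most $C_0$. Membership in ∃ℝ follows by introducing areas $A_i$ with $A_i\Delta T_i=Q_i$. ∎

## Optimality of the first underestimator problem

Let $\Delta T_i^L$ and $\Delta T_i^U$ be the least and greatest values of $\Delta T_i$ over the feasible region. The algorithm of Quesada and Grossmann computes them in its initial step. Call $\max_i\Delta T_i^U/\Delta T_i^L$ the *spread* of the network.

**Property 7.** *Consider any feasible instance of the model of Quesada and Grossmann, not necessarily plain, with nonnegative cost coefficients and spread at most $\kappa$. The solution of its first underestimator problem is a feasible design whose cost is at most $\kappa$ times the global minimum.*

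*Proof.* That problem retains all the linear constraints, and its value $C_L$ is a lower bound on the global minimum. Their nonlinear underestimator requires the scaled areas $A_i$ to satisfy

$$A_i\ge\frac{Q_i}{\Delta T_i^U}+Q_i^L\left(\frac1{\Delta T_i}-\frac1{\Delta T_i^U}\right)\ge\frac1\kappa\,\frac{Q_i}{\Delta T_i},$$

where $Q_i^L\ge0$ is the lower bound on the load. Utility costs are represented exactly. The true cost of the solution is therefore at most $\kappa C_L$. ∎

This elementary guarantee cannot be improved.

**Property 8.** *Let $1<\alpha<\kappa$, $E=1$ and $Q^L\in\{0,1\}$. Consider feasible plain networks of spread at most $\kappa$, whose given temperatures lie in a suitable finite set that does not depend on the instance.*

*(a) It is NP-hard to find a design with area at most $\alpha$ times the minimum.*

*(b) Under the exponential time hypothesis, no algorithm does so in time $2^{O(n^\gamma)}$ with $\gamma<1$.*

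*(c) For $Q^L=1$ there is a $\tau>0$, depending only on $\alpha$ and $\kappa$, such that (a) holds even if the returned design may violate the load and approach bounds by $\tau$.*

*(d) For the concave cost $\sum_i(Q_i/\Delta T_i)^\beta$ with fixed $0<\beta<1$, statement (a) holds for all $\alpha>1$ and all $\kappa>1$.*

*Proof.* We reduce from Label Cover. An instance is a bipartite graph with a map $\psi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge $e=(v,w)$. A labeling of the vertices satisfies $e$ if $\psi_e$ takes the label of $v$ to that of $w$.

For every integer $N\ge2$ it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $1/N$ can. Here $R$ and the degrees are bounded in terms of $N$ (Raz, 1998; Feige, 1998). The encoding by linear equations below follows Arora et al. (1997), and the averaging over subsets of labels is the biased long code of Dinur and Safra (2005).

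Decrease $\kappa$ if necessary so that it is rational, and delete isolated vertices. Let $X$ consist of one probability vector $x_v\in\mathbb R^R$ for each vertex, subject to

$$x_w(j)=\sum_{\ell:\ \psi_e(\ell)=j}x_v(\ell)\qquad\text{for all }e=(v,w)\text{ and all }j. \tag{11}$$

If $X$ is empty, which can be tested by linear programming, then not all edges can be satisfied. Otherwise, for each edge $e=(v,w)$ and each $s\in\{1,\dots,N\}^R$ define

$$\xi_{e,s}=\sum_{\ell:\ s_\ell=1}x_v(\ell)\in[0,1].$$

Let $n_0$ be the number of these forms, and let $\langle\cdot\rangle$ denote the average over them.

Fix an integer $a\ge2$. Apply Property 2 with one straight pair for each form $\xi$, having $q=a\xi$, $d=(\kappa-1)\xi$ and $(L_1,D_1)=(Q^L,1)$. The first cell of this pair has driving force in $[1,\kappa]$. Its area lies between $a\varphi(\xi)$ and $a\varphi(\xi)+1$, where

$$\varphi(\xi)=\frac{\xi}{1+(\kappa-1)\xi}.$$

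Give every other cell of a module the parameters $(B,B)$. Choose $B$ so large that these cells are admissible, have area at most 2, and have driving forces that vary by a factor of at most $\kappa$.

All signals are bounded independently of the graph. The parameters and wire limits, and hence the given temperatures, can therefore be taken from a fixed finite set. Each linear form has boundedly many terms, so the network has $O(n_0\log a)$ exchangers. Consequently

$$a\langle\varphi\rangle\le C/n_0\le a\langle\varphi\rangle+K\log a, \tag{12}$$

where $K$ depends only on $N$ and $\kappa$.

Suppose that all edges can be satisfied, and let the $x_v$ be the indicator vectors of such a labeling. A fraction $1/N$ of the forms equal 1 and the rest equal 0. Thus

$$\langle\varphi\rangle=\frac1{N\kappa}. \tag{13}$$

Suppose instead that at most a fraction $1/N$ can be satisfied, and take any $x\in X$. Give each left vertex $v$ a label that maximizes $x_v$. Label each right vertex $w$ at random according to $x_w$. By (11), edge $(v,w)$ is satisfied with probability at least $\max_\ell x_v(\ell)$. Hence $\langle\max_\ell x_v(\ell)\rangle\le1/N$. Averaging over $s$ gives

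$$\langle\xi\rangle=\frac1N,\qquad\langle\xi^2\rangle\le\frac1{N^2}+\frac1N\Big\langle\sum_\ell x_v(\ell)^2\Big\rangle\le\frac2{N^2}. \tag{14}$$

Since $\varphi(\xi)\ge\xi-(\kappa-1)\xi^2$, it follows that

$$\langle\varphi\rangle\ge\frac1N\left(1-\frac{2(\kappa-1)}N\right). \tag{15}$$

The quotient of (15) by (13) tends to $\kappa$ as $N$ grows. Choose first $N$ and then $a$ large. By (12), the minimum areas in the two cases are separated by a factor greater than $\alpha$. This proves (a).

For (b), Moshkovitz and Raz (2010) reduce 3SAT of size $m$ to the same Label Cover problem with $m^{1+o(1)}$ edges and $R$ bounded in terms of $N$. Our network has size linear in the number of edges, whatever the degrees. The proposed algorithm would therefore solve 3SAT in time $2^{o(m)}$, contrary to the hypothesis (Impagliazzo, Paturi and Zane, 2001).

Part (c) is proved in Appendix B.

For (d), the bounds (12) hold for the concave cost with $a^\beta\langle\varphi^\beta\rangle$ in place of $a\langle\varphi\rangle$. In the first case $\langle\varphi^\beta\rangle\le1/N$. In the second, (14) and the Paley–Zygmund inequality show that at least one eighth of the forms have $\xi\ge1/(2N)$. Hence $\langle\varphi^\beta\rangle\ge(2N\kappa)^{-\beta}/8$. The quotient is now unbounded as $N$ grows. ∎

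## Examples

**Example 1.** Apply Property 6 to $p=(x^5-x-1)^2$ on $[1,2]$. The polynomial $x^5-x-1$ is strictly increasing on this interval and has one root there. The network therefore has exactly one stationary point, which is its global minimum. All of its data are rational. Yet one of its optimal loads cannot be expressed by radicals, since $x^5-x-1$ has Galois group $S_5$.

**Example 2.** Let $g$ be a polynomial with rational coefficients that has a zero in $X$, and take $p=g^2$. The maps $\pi$ and $\sigma$ identify the set of optimal designs with the zero set of $g$ in $X$. The optimal designs of a fixed network can thus form a circle, a sphere or a torus.

## Conclusions

This paper has shown that heat exchanger networks of fixed topology reproduce every linearly constrained polynomial program with rational data, including its stationary points and local minima. Binary variables, stream splits, unequal flowrates, logarithms and concave costs are all unnecessary for this. In terms of the spread, the first underestimator problem of Quesada and Grossmann already has the best worst case guarantee possible in polynomial time, unless P = NP.

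These are worst case results, and they are compatible with small search trees on practical networks. The exact construction may need a temperature range that is very large compared with $E$, and its probes lie at both of their lower bounds. Property 8 shows that the hardness of approximation persists with bounded data and with a fixed tolerance on those bounds. Whether exact universality can be obtained with all load and approach constraints inactive remains open.

## Appendix A. Two algebraic identities

The bracket in (6) equals $2b(c^2-a^2)/[(b^2-a^2)(c^2-b^2)]$. Hence

$$\Phi=(a+c)\,\frac{b^2(c-a)^2-(b^2-a^2)(c^2-b^2)}{b\,(b^2-a^2)(c^2-b^2)}=\frac{(a+c)(ac-b^2)^2}{b\,(b^2-a^2)(c^2-b^2)}.$$

Substituting $b=as$ and $c=asu$ gives $\Phi=(u-s)^2w(s,u)$, which proves (7).

Using $z_{j-1}=z_j/\rho_{j-1}$ and $z_{j+1}=\rho_jz_j$, we find

$$z_jG_j=1-\frac{\rho_{j-1}}{1+\rho_{j-1}}-\frac1{1+\rho_j}=\frac{\rho_j-\rho_{j-1}}{(1+\rho_{j-1})(1+\rho_j)},$$

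which proves (9).

## Appendix B. Tolerance on the load and approach bounds

Use the network of Property 8 for a graph of bounded degree, with $N$ and $a$ already fixed. Each coordinate of $x$ occurs in boundedly many forms. Giving each form its own partial sums, we obtain a network in which every module meets boundedly many probes. All constants implied below depend only on $\alpha$ and $\kappa$.

Consider a design that satisfies the heat balances and has $Q_i\ge1-\tau$ and $\Delta T_i\ge1-\tau$, where $\tau<1/2$. Each piece of wire still transmits its signal exactly, and its limits are violated by at most $\tau$. Each probe has $q\ge-\tau$ and $d\ge-\tau$.

The values $q$ at a register still have sum zero, so all of them are $O(\tau)$. The proof of Property 2 then gives every tie and every addition with an error $O(\tau)$. Each variable is obtained from the free variables in boundedly many steps. There is therefore a vector $x$ for which all variables are within $O(\tau)$ of their forms, and which violates the constraints of $X$ by $O(\tau)$.

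Replace each $x_v$ by the nearest probability vector. This changes it by $O(\tau)$, and (11) holds with an error $O(\tau)$. If at most a fraction $1/N$ of the edges can be satisfied, the random labeling now gives $\langle\max_\ell x_v(\ell)\rangle\le1/N+O(\tau)$. Thus (15) holds with an error $O(\tau)$.

The first cell of the pair belonging to a form $\xi$ has area at least $a\varphi(\xi)-O(\tau)$, and all other areas are positive. Hence

$$\frac{C}{n_0}\ge\frac aN\left(1-\frac{2(\kappa-1)}N\right)-O(\tau).$$

For a small enough constant $\tau$, this still exceeds $\alpha$ times the upper bound given by (12) and (13). ∎
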